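\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vres}{v_\mathrm{res}}
\newcommand{\vthr}{v_\mathrm{thr}}
\newcommand{\nus}{\nu_\mathrm{syn}}
\newcommand{\nud}{\nu_\mathrm{del}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A firing-rate inequality between synaptic filtering and propagation delays\\ in leaky and linear integrate-and-fire neurons with Gaussian input}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Synaptic filtering and a distribution of transmission delays are approximately equivalent ways of slowing down a spiking neuron network. They do not give the same mean firing rate, and the sign of the mismatch has been known from asymptotic limits and numerical examples. Here, we determine it for arbitrary parameters, for current-based neurons without refractory period, with first-order synapses and under diffusion approximation. At equal input mean and total noise intensity, a leaky integrate-and-fire neuron fires strictly less with filtering than with delays. In other words, Siegert's white-noise formula is an upper bound for every synaptic time constant, every mean drive and every amount of unfiltered background noise. The weak form of the inequality holds for the linear neuron reset at a reflecting barrier. The sign depends on the neuron model: for a suprathreshold exponential integrate-and-fire neuron with a high spike cutoff and weak, entirely synaptic noise, slow enough filtering raises the rate.
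\end{abstract}

\maketitle

\section{Introduction}

A message exchanged by two components of a distributed system can be slowed down in two ways. The receiver can spread it over time, or the channel can deliver it intact after a random wait. Neuronal networks do both, through synaptic currents and through axonal delays. Biggio, Storace and Mattia \cite{Biggio} called these mechanisms local and distributed inertia. They showed that the two lead to the same population dynamics, at the lowest order in the synaptic fluctuations, when the synaptic kernel and the delay density are the same exponential. In their simulations one systematic difference remained: networks with filtering fired less. Is the approximate equivalence hiding an exact inequality, valid however large the fluctuations are?

The available theory does not decide this. The rate under filtered noise has been expanded for fast synapses \cite{BrunelSergi,Fourcaud,Schuecker} and for slow ones \cite{MorenoParga}. In between, it is obtained by interpolation \cite{Moreno2008} or by solving an integral equation numerically \cite{Vreeswijk}. The obvious arguments also fail. A filtered spike train is the average of randomly delayed ones, but the rate is not a convex function of the input, so Jensen's inequality does not apply. Filtering reduces the voltage fluctuations, but it also has an opposite effect: the current is biased upward when a spike is emitted, and this bias survives the reset and hastens the next spike.

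Here, we prove that the inequality holds for the leaky integrate-and-fire (LIF) neuron, under diffusion approximation, with one synaptic time constant and no refractory period. No parameter is assumed to be small. We first bound the rate in terms of a single unknown number, the mean current at spike times. We then bound this number by using the fact that a weaker input delays every spike. A different argument gives the weak inequality for the linear (VIF) neuron, reset at its reflecting barrier, in which the mismatch was observed. Finally, we exhibit a regime of the exponential (EIF) neuron where the inequality is reversed.

\section{Firing rates under local and distributed inertia}
\label{sec:model}

We measure time in units of the membrane time constant. With local inertia, the LIF neuron follows
\begin{equation}
dV=(\mu-V+I)\,dt+\sqrt{2D_e}\,dW_e ,\qquad
\tau\,dI=-I\,dt+\sqrt{2D_s}\,dW_s .
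\label{eq:model}
\end{equation}
Here $\mu$ is the total mean input, $I$ is the stationary fluctuating part of the synaptic current, and $W_e,W_s$ are independent Wiener processes. We assume $\tau>0$, $D_s>0$ and $D_e\ge0$. When $V$ reaches $\vthr$ a spike is emitted and $V$ is reset to $\vres<\vthr$, while $I$ is unaffected. We start from $V(0)=\vres$, call $N(t)$ the number of spikes up to time $t$, and define $\nus=\lim_{t\to\infty}\E N(t)/t$.

Shifting the potential by $\mu$, we set
\[
\theta=\vthr-\mu,\quad r=\vres-\mu,\quad \Delta=\theta-r,\quad
D=D_e+D_s,\quad \epsilon=\sqrt{D_e/D},\quad z=\frac1\tau,\quad S=\frac{Dz}{z+1}.
\]
With distributed inertia, independent stationary Poisson trains remain such after being delayed. The diffusion approximation then gives a white noise of intensity $D$, whatever the delay distribution. The rate is given by Siegert's formula \cite{Siegert}, which can be written as
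\begin{equation}
\frac1\nud=\int_0^\infty w(\lambda)\,d\lambda ,\qquad
w(\lambda)=\int_r^\theta e^{\lambda v-D\lambda^2/2}\,dv .
\label{eq:Siegert}
\end{equation}
We abbreviate $\langle F\rangle=\int_0^\infty F(\lambda)w(\lambda)\,d\lambda$, so that $1/\nud=\langle1\rangle$.

The total input in Eq.~\eqref{eq:model} is Gaussian, with power spectrum $2D(1+\epsilon^2\tau^2\Omega^2)/(1+\tau^2\Omega^2)$ at angular frequency $\Omega$. As in \cite{Moreno2002,Moreno2008}, it can be generated by a single Wiener process. The spike train therefore has the same law as that of
\begin{equation}
dV=[-V+(1-\epsilon)Y]\,dt+\epsilon\sqrt{2D}\,dW,\qquad
dY=-zY\,dt+z\sqrt{2D}\,dW ,
\label{eq:single}
\end{equation}
with stationary $Y$, threshold $\theta$ and reset $r$. Between spikes the generator is
\[
\mathcal L=[-v+(1-\epsilon)y]\,\partial_v-zy\,\partial_y+D(\epsilon\,\partial_v+z\,\partial_y)^2 .
\]

All the spike times $t_n$ can be read from one continuous path (see also \cite{Taillefumier}). Let $Z$ be the free potential, i.e., the solution without threshold. Since $V(t)=Z(t)-\Delta\sum_{t_i\le t}e^{-(t-t_i)}$,
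\begin{equation}
t_n=\inf\{t\ge0:\ e^t[Z(t)-\theta]\ge a_n\},\qquad a_n=\Delta\sum_{i<n}e^{t_i}.
\label{eq:levels}
\end{equation}
By induction on $n$, \emph{lowering $Z$ can only increase each $t_n$ and each $a_n$}. In particular, a neuron at any potential fires no more than one placed at threshold, which fires at once and restarts from $r$. Hence $\E N(t)+1$ is subadditive, and the limit defining $\nus$ exists.

From now on we replace $Y(0)$ by $\max\{Y(0),\theta\}$. This raises $Z$, so it is harmless for an upper bound on the rate. If $s$ is the time of the last reset (or $s=0$), then $V(t)=Z(t)+[r-Z(s)]e^{-(t-s)}$. Thus each exponential moment of $|V(t)|$ and $|Y(t)|$ is bounded uniformly in $t$. Integrating the equation for $V$, resets included, shows that $N(t+1)-N(t)$ has a bounded second moment. We can therefore choose a sequence $q\downarrow0$ along which both
\begin{equation}
q\,\E\!\int_0^\infty\! e^{-qt}\,dN\to\bar\nu ,\qquad
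q\,\E\!\int_0^\infty\! e^{-qt}\,Y\,dN\to\bar\nu\,c .
\label{eq:averages}
\end{equation}
Here $\bar\nu\ge\nus$, and we may assume $\bar\nu>0$, as otherwise there is nothing to prove. The number $c$ is the mean of the current $Y$ at spike times.

\section{Reduction to the mean current at spike times}
\label{sec:reduction}

We first bound $\bar\nu$ in terms of $c$. Let $\eta(\lambda)$ be any solution on $\lambda>0$ of
\begin{equation}
\lambda\eta'=z\eta-\lambda ,
\label{eq:eta}
\end{equation}
and define
\[
Q=(1+\epsilon)(2\lambda\eta-\tau\lambda^2)+(1-\epsilon)(z+1)\eta^2,\qquad
E_\lambda(v,y)=\exp\Big[\lambda v-\frac{D\lambda^2}2+(1-\epsilon)\Big(\eta y-\frac{SQ}2\Big)\Big].
\]
Equation~\eqref{eq:eta} gives
\[
\lambda\frac{d}{d\lambda}\Big[\frac{D\lambda^2}2+(1-\epsilon)\frac{SQ}2\Big]=D[\epsilon\lambda+(1-\epsilon)z\eta]^2 ,
\]
and consequently $\mathcal LE_\lambda=-\lambda\,\partial_\lambda E_\lambda$. As $\lambda\to0$, $\eta$ is bounded by a positive power of $\lambda$. Hence $H_R=\int_0^R(E_\lambda-1)\,d\lambda/\lambda$ is well defined, and
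\[
\mathcal LH_R=1-E_R\le1 .
\]
Because $e^s\ge1+s$, at a spike $H_R$ drops by
\[
H_R(\theta,y)-H_R(r,y)\ge\int_0^R w\,\Big[1+(1-\epsilon)\Big(\eta y-\frac{SQ}2\Big)\Big]d\lambda .
\]
We apply It\^o's formula to $e^{-qt}H_R(V,Y)$. Since $\E|H_R(V,Y)|$ is bounded in time, the expected sum of the discounted drops is at most $1/q+\mathcal O(1)$. Multiplying by $q$, using Eq.~\eqref{eq:averages} and then letting $R\to\infty$, we obtain
\begin{equation}
\frac1\nus-\frac1\nud\ \ge\ (1-\epsilon)\frac S2\,\mathcal G,\qquad
\mathcal G=\frac{2c}S\langle\eta\rangle-\langle Q\rangle .
\label{eq:gap}
\end{equation}

The next step is a lower bound on $c$, for which we assume $z>\epsilon$. Let $\Lambda$ be the positive root of
\begin{equation}
D\Lambda^2-\theta\Lambda=z ,
\label{eq:Lambda}
\end{equation}
and set $\omega(y)=\tau\Lambda(y-\theta)$ and $\beta=(1-\epsilon)/(1+\epsilon)$. Two facts about the motion near threshold are proved in Appendix~\ref{app:escape}. First, $Y\ge\theta$ at every spike. Second, if $T$ is the time needed to reach $\theta$ from the state $(\theta-x,y)$ with $y\ge\theta$, then
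\begin{equation}
\liminf_{x\downarrow0}\frac{1-\E e^{-zT}}{x}\ \ge\ \ell(y)\equiv\frac{\Lambda}{1+\epsilon}\,e^{\beta[1-\omega(y)]} .
\label{eq:escape}
\end{equation}

Consider a second neuron with the same initial state, driven by $dW-he^{zt}dt$ with $h>0$. Its current is $Y-h\sqrt{2D}\sinh zt$, and its free potential is $Z-h\gamma$, where
\[
\gamma(t)=\sqrt{2D}\int_0^te^{-(t-s)}\big[\epsilon e^{zs}+(1-\epsilon)\sinh zs\big]ds .
\]
By Eq.~\eqref{eq:levels}, its spike times and levels obey $t_n^h\ge t_n$ and $a_n^h\ge a_n$. Moreover $e^t\gamma(t)$ is increasing. So $t_n^h$ cannot precede the first $t\ge t_n$ at which
\[
Z(t)-a_ne^{-t}-h\gamma(t_n)e^{-(t-t_n)}=\theta .
\]
The left side is the free potential, under the unperturbed input, started from $\theta-h\gamma(t_n)$ at time $t_n$. Calling $T_n$ its passage time to $\theta$, we have $t_n^h\ge t_n+T_n$. The two spike counts thus satisfy
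\begin{equation}
(z+q)\int_0^\infty e^{-(z+q)t}(N-N^h)\,dt\ \ge\ \sum_n e^{-(z+q)t_n}\big(1-e^{-zT_n}\big).
\label{eq:delay}
\end{equation}

We take expectations, divide by $h$ and let $h\downarrow0$. With $M(t)=\int_0^te^{zs}dW$, the Cameron--Martin formula reads
\[
\E N^h(t)=\E\big[N(t)\,e^{-hM(t)-h^2\E[M(t)^2]/2}\big].
\]
Therefore $\E(N-N^h)/h\to\E[NM]$. This ratio is bounded by a constant times $(1+t)e^{zt}$: use the Cauchy--Schwarz inequality if $he^{zt}\le1$, and $N^h\ge0$ otherwise. Dominated convergence then applies to the left side of Eq.~\eqref{eq:delay}. On the right side we use the Markov property at $t_n$, Fatou's lemma and Eq.~\eqref{eq:escape}. Finally, integration by parts gives
\[
(z+q)\int_0^\infty e^{-(z+q)t}\,\E[NM]\,dt=\E\int_0^\infty e^{-(z+q)t}M\,dN ,
\]
and $z\sqrt{2D}\,e^{-zt}M=Y-Y(0)e^{-zt}$. Altogether,
\[
\E\int_0^\infty e^{-qt}\big[Y-Y(0)e^{-zt}\big]dN\ \ge\
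\E\int_0^\infty e^{-qt}\,z\sqrt{2D}\,e^{-zt}\gamma(t)\,\ell(Y)\,dN .
\]

The term containing $Y(0)$ stays bounded as $q\to0$. The factor $z\sqrt{2D}e^{-zt}\gamma(t)$ tends to $(1+\epsilon)S$, and $\ell$ is bounded on $y\ge\theta$. Multiplying by $q$ and using $e^s\ge1+s$ again, we find
\[
c\ge S\Lambda\,\{1+\beta[1-\omega(c)]\}.
\]
If $\omega(c)\le1$, the right side is at least $S\Lambda$. If $\omega(c)>1$, then $c>\theta+z/\Lambda=D\Lambda>S\Lambda$ directly. In conclusion,
\begin{equation}
c\ge S\Lambda\qquad\text{whenever } z>\epsilon .
\label{eq:cbound}
\end{equation}

\section{Local and distributed inertia inequality}
\label{sec:main}

It remains to choose $\eta$ so that $\mathcal G>0$. The solution of Eq.~\eqref{eq:eta} vanishing at $\lambda_0>0$ is
\[
\eta=\lambda\,\frac{1-(\lambda/\lambda_0)^{z-1}}{z-1}.
\]
Here and below, the case $z=1$ is understood by continuity. This function is positive before $\lambda_0$ and negative after it. As $\lambda_0$ goes from $0$ to $\infty$, $\langle\eta\rangle$ increases continuously from negative to positive values.

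Suppose first that $z\le\max\{1/3,\epsilon\}$. Then $z<1$ and $(1-\epsilon)(1+z)\le2(1-z)$. We choose $\lambda_0$ so that $\langle\eta\rangle=0$, which removes $c$ from the problem. For any $p>0$ we have $\langle\lambda^p\eta\rangle=\langle(\lambda^p-\lambda_0^p)\eta\rangle\le0$. It follows that
\[
(1-z)\langle\eta^2\rangle=\lambda_0^{1-z}\langle\lambda^z\eta\rangle-\langle\lambda\eta\rangle\le-\langle\lambda\eta\rangle ,
\]
and therefore
\begin{equation}
\mathcal G\ge(1+\epsilon)\,\tau\langle\lambda^2\rangle>0 .
\label{eq:slow}
\end{equation}

Suppose now that $z>\max\{1/3,\epsilon\}$. We write the same family of solutions as
\[
\eta=\Lambda'\chi(\lambda/\Lambda'),\qquad
\chi(x)=\frac1{z-1}\Big(x-\frac{2x^z}{z+1}\Big),
\]
where the scale $\Lambda'$ is proportional to $\lambda_0$. We take the smallest $\Lambda'\ge\Lambda$ for which $\langle\eta\rangle\ge0$. Either $\Lambda'=\Lambda$ or $\langle\eta\rangle=0$, and in both cases Eq.~\eqref{eq:cbound} gives $c\langle\eta\rangle\ge S\Lambda'\langle\eta\rangle$. Furthermore,
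\[
-Q=\tau\lambda^2-2\lambda\eta-(z+1)\eta^2+\epsilon\big[\tau(\lambda-z\eta)^2+\eta^2\big].
\]
Dropping the last term, which is nonnegative, we get
\begin{equation}
\mathcal G\ge\frac{\Lambda'^3}{z+1}\int_0^\infty\Pi(x)\,w(\Lambda'x)\,dx,\qquad
\Pi=(z+1)\big[2(1-x)\chi+\tau x^2-(z+1)\chi^2\big].
\label{eq:Pi}
\end{equation}
With $a=D\Lambda'^2/2$, Eq.~\eqref{eq:Siegert} yields
\[
w(\Lambda'x)=e^{-zx-a(x-1)^2}u(x),\qquad
u(x)=e^a\int_r^\theta e^{x(\Lambda'v-D\Lambda'^2+z)}dv .
\]
Since $\Lambda'\ge\Lambda$, we have $D\Lambda'^2-\theta\Lambda'\ge z$, so $u$ is positive, bounded and nonincreasing. Appendix~\ref{app:positive} proves that, for every such $u$, every $a>0$ and every $z\ge1/3$,
\begin{equation}
\int_0^\infty\Pi(x)\,e^{-zx-a(x-1)^2}u(x)\,dx>0 .
\label{eq:positive}
\end{equation}
Thus $\mathcal G>0$ in this case too. As $\epsilon<1$, Eq.~\eqref{eq:gap} gives our main result.

\begin{theorem}
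\label{thm:LIF}
For the LIF neuron \eqref{eq:model} without refractory period, with any $\mu$, any $\vres<\vthr$, any $\tau>0$, any $D_s>0$ and any $D_e\ge0$,
\[
\nus<\nud ,
\]
where $\nud$ is the Siegert rate \eqref{eq:Siegert} at the total intensity $D_e+D_s$.
\end{theorem}

\section{Consequences and range of the inequality}

\subsection{Inequality in the asynchronous state of networks}

In the mean-field description of a homogeneous LIF network \cite{Amit,Biggio}, each neuron has $C$ presynaptic contacts of efficacy $J\neq0$. A population rate $\nu$ produces $\mu=\mu_\mathrm{ext}+JC\nu$ and $D_s=J^2C\nu/2$. Asynchronous states are the fixed points of $\nu\mapsto\nus(\nu)$ under local inertia, and of $\nu\mapsto\nud(\nu)$ under distributed inertia.

Let $\nu^*>0$ be a fixed point with filtering. Theorem~\ref{thm:LIF} gives $\nud(\nu^*)>\nu^*$, so no delay distribution reproduces this state with the same parameters. Substituting $\lambda=s/\nu$ in Eq.~\eqref{eq:Siegert} and using Fatou's lemma, we find $\limsup_{\nu\to\infty}\nud(\nu)/\nu\le\max\{JC,0\}/\Delta$. By continuity, \emph{if $JC<\Delta$, every positive mean-field fixed point with filtering lies strictly below a fixed point with delays}. This covers all inhibitory networks. When the network with delays has only one fixed point, that rate bounds all the stationary rates with filtering, for every $\tau$.

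\subsection{Size of the gap for slow and fast synapses}

The proof also measures the mismatch. For $\tau\ge3$, Eqs.~\eqref{eq:gap} and \eqref{eq:slow} give
\[
\frac1\nus-\frac1\nud\ge\frac{D_s}2\,\frac{\tau}{1+\tau}\,\langle\lambda^2\rangle .
\]
For $\tau\to0$ with the other parameters fixed, we can use the solution $\eta=\lambda/(z-1)$. Since $\Lambda=\sqrt{z/D}+\mathcal O(1)$, Eqs.~\eqref{eq:gap} and \eqref{eq:cbound} give
\[
\frac1\nus-\frac1\nud\ge\big(\sqrt D-\sqrt{D_e}\big)\sqrt\tau\,\langle\lambda\rangle-\mathcal O(\tau).
\]
When $D_e=0$, boundary-layer theory \cite{Fourcaud,Schuecker} predicts the same leading term multiplied by $|\zeta(1/2)|\simeq1.46$. The bound therefore has the predicted order and about two thirds of the predicted coefficient.

\subsection{Dependence on the spiking neuron model}
\label{sec:models}

The VIF neuron \cite{Fusi} obeys $dV=(\mu+I)\,dt+\sqrt{2D_e}\,dW_e$ on $[0,\vthr]$, with a reflecting barrier at $0$. As in \cite{Biggio}, we take $\vres=0$. Its white-noise rate is
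\begin{equation}
\frac1\nud=\frac1D\,\psi\Big(-\frac\mu D\Big),\qquad
\psi(\lambda)=\frac{e^{\lambda\vthr}-1-\lambda\vthr}{\lambda^2}.
\label{eq:VIF}
\end{equation}
Appendix~\ref{app:VIF} approximates $I$ by reversible Markov chains and writes the mean interspike interval as a quadratic form in $\psi(\mathbf A)$, with $\mathbf A$ self-adjoint. A gap in the spectrum of $\mathbf A$ then leads to the following statement, which allows several synaptic time constants.

\begin{theorem}
\label{thm:VIF}
Consider the VIF neuron with $\vres=0$ and no refractory period. Let $I$ be a finite sum of independent stationary currents of the form in Eq.~\eqref{eq:model}, with arbitrary time constants and total intensity $D_s>0$. Then $\nus\le\nud$ for every $\mu$ and every $D_e\ge0$.
\end{theorem}

The EIF neuron \cite{Trocme} behaves differently. Let $D_e=0$ and $\dot V=f(V)+I$, with $f(v)=\mu-v+\Delta_Te^{(v-v_T)/\Delta_T}$ and a finite cutoff $\vthr$. Assume a suprathreshold drive, $f_0\equiv\min f>0$, and a cutoff high enough that $f(\vthr)>f(\vres)$. The noiseless period is $T_0=\int_{\vres}^{\vthr}dv/f$. With white noise, the mean passage time is
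\[
\frac1\nud=\int_{\vres}^{\vthr}\!dv\int_0^\infty\! ds\,\exp\Big(-\frac1D\int_{v-Ds}^vf\Big)
=T_0+\frac D2\Big[\frac1{f(\vres)^2}-\frac1{f(\vthr)^2}\Big]+o(D).
\]
The expansion is justified because $f\ge f_0$ and $f'$ is bounded below the cutoff. Thus $\nud<1/T_0$ for small $D$.

With filtering, the phase $\int_{\vres}^Vdv/f$ grows at rate $1+I/f(V)$, drops by $T_0$ at each spike, and never exceeds $T_0$. Since $\E|I|\le\sqrt{D/\tau}$,
\[
\liminf_{t\to\infty}\frac{\E N(t)}t\ge\frac1{T_0}\Big(1-\frac{\sqrt{D/\tau}}{f_0}\Big).
\]
Hence, \emph{for this EIF neuron, at each sufficiently small $D$, all sufficiently slow synapses give a higher rate than delays do}.

\section{Discussion}

Within the diffusion approximation and without refractoriness, replacing a first-order synaptic filter by transmission delays always overestimates the stationary rate of the LIF neuron. It never underestimates that of the VIF neuron reset at its barrier. The lowest-order equivalence of \cite{Biggio} does not depend on the neuron model, but the EIF example shows that the sign of its error does.

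\subsection{Comparison with previous studies}

A reduction of the LIF rate by filtering was found in the fast and slow limits in \cite{BrunelSergi,Fourcaud,Schuecker,MorenoParga}. The corresponding limits for the quadratic neuron were obtained in \cite{BrunelLatham}. The closest result we know for arbitrary $\tau$ is the exact Fredholm equation of van Vreeswijk and Farkhooi \cite{Vreeswijk} for the flux through threshold at $D_e=0$, which they solve numerically and expand in both limits. Level-crossing approximations also address intermediate time scales \cite{Schwalger}. These works estimate the value of the rate. To our knowledge, a comparison with Siegert's formula valid for all parameters had not been proved.

Several of our tools are borrowed. Integrating exponential martingales over their parameter is a classical approach to Ornstein--Uhlenbeck passage times \cite{Novikov}. The link between input--spike correlations and the response to a perturbation is the Furutsu--Novikov relation, used for spiking neurons in \cite{Lindner}. The spectral gap in Appendix~\ref{app:VIF} is related to the effective bandwidth of Markov-modulated queues \cite{Elwalid}. For the LIF neuron, the additional observation is that the distribution of the current at spike times need not be found, because the bound \eqref{eq:cbound} on its mean is enough.

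\subsection{Limitations}

Our results concern Gaussian currents, and the network statement concerns mean-field fixed points, regardless of their stability. Shot noise, conductances, refractory periods and finite-size effects are not covered. For the LIF neuron we treat a single exponential kernel. We have also compared each $\tau>0$ only with $\tau=0$. The simulations in \cite{Biggio} suggest that the mismatch grows monotonically with $\tau$, and we have not proved this.

\appendix

\section{Motion near the threshold}
\label{app:escape}

We assume $z>\epsilon$ and prove the two facts used in Sec.~\ref{sec:reduction}.

If $\epsilon=0$, then $\dot V=Y-\theta\ge0$ at a spike. Starting from $(\theta-x,y)$, the threshold is reached when $\int_0^Te^s(Y-\theta)\,ds=x$. Hence $\liminf_{x\downarrow0}T/x\ge1/(y-\theta)$. By Fatou's lemma, the left side of Eq.~\eqref{eq:escape} is at least $\Lambda/\omega\ge\Lambda e^{1-\omega}$, as required.

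If $\epsilon>0$, we use the variables
\[
X=\Lambda(\theta-V)/\epsilon\ge0,\qquad \omega=\omega(Y),\qquad P=X+\omega .
\]
Let $\delta=\tau D\Lambda^2$, so that $\tau\Lambda\theta=\delta-1$ by Eq.~\eqref{eq:Lambda}. Then
\[
\tau\mathcal L=\mathcal L_0+\delta(\partial+\partial^2),\qquad \partial=\partial_X-\partial_\omega ,
\]
where the first-order operator $\mathcal L_0$ is determined by
\[
\mathcal L_0\,\omega=1-\omega,\qquad \mathcal L_0P=-\tau X-\omega/\epsilon .
\]
Since $\partial P=0$, the variable $P$ receives no noise. Between spikes it obeys $\epsilon\tau\dot P=-P+(1-\epsilon\tau)X\ge-P$, and resets increase it. If $Y(0)\ge\theta$, then $P\ge0$ at all times. At a spike $X=0$, so $Y\ge\theta$. This is the first fact.

For the second, on the region $X\ge0$, $P\ge0$ we define
\[
g_0=e^{-\beta P}\le1,\qquad g_1=e^{-\beta\omega},\qquad
\sigma=\frac{g_1-g_0}\beta\ge0,\qquad
F=\frac{\epsilon e^\beta}{k}\,\frac{\sigma}{1+\sigma/k},
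\]
where $k=1+\epsilon=2/(1+\beta)$. We claim that $\tau\mathcal LF-F+1\ge0$.

From $\partial\sigma=g_1$ and $\partial^2\sigma=\beta g_1$, the function $(\partial+\partial^2)F$ is a positive multiple of $1+\sigma/k-g_1$. This is nonnegative, since $g_1=g_0+\beta\sigma$ and $\beta\le1/k$. Next,
\[
-\epsilon\mathcal L_0\sigma=\epsilon g_1(1-\omega)+g_0(\epsilon\tau X+\omega)\le\epsilon g_1(1-\omega)+g_0P .
\]
The claim thus reduces to
\begin{equation}
\frac{e^\beta}k\Big[\epsilon g_1(1-\omega)+g_0P+\epsilon\sigma\Big(1+\frac\sigma k\Big)\Big]\le\Big(1+\frac\sigma k\Big)^2 .
\label{eq:sub}
\end{equation}
Convexity of $g\log g$, together with $g_0\le1$, gives
\[
g_1\log g_1-g_0\log g_0\le(1+\beta\sigma)\log(1+\beta\sigma)\le\beta\sigma+\beta^2\sigma^2/2 ,
\]
that is, $-\omega g_1\le-Pg_0+\sigma+\beta\sigma^2/2$. Using $\epsilon/k=(1-\beta)/2$ and $(1-\epsilon)/k=\beta$, the left side of Eq.~\eqref{eq:sub} is at most
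\[
e^{\beta(1-P)}\Big(\frac{1-\beta}2+\beta P\Big)
+e^\beta(1-\beta)\Big[\Big(1+\frac\beta2\Big)\sigma+\frac{1+2\beta}4\,\sigma^2\Big].
\]
As $e^s(1-s)\le1$ for all real $s$, the first term is at most $1$, and so is the factor $e^\beta(1-\beta)$. The whole expression is then bounded by $1+(1+\beta)\sigma+(1+\beta)^2\sigma^2/4=(1+\sigma/k)^2$. The claim follows.

Therefore $e^{-zt}(F-1)$ is a bounded submartingale up to time $T$. Since $F=0$ at threshold, $1-\E e^{-zT}\ge F(\theta-x,y)$. As $x\downarrow0$ we have $\sigma\sim g_1\Lambda x/\epsilon$, which gives Eq.~\eqref{eq:escape}.

\section{Positivity of the reduced integral}
\label{app:positive}

To prove Eq.~\eqref{eq:positive}, we set
\[
L=\frac{x^{z-1}-1}{z-1},\qquad j=1-x+xL .
\]
Then $j(1)=j'(1)=0$, $j''=zx^{z-2}>0$ and $(z+1)\chi=x-2xL$. Completing the square in Eq.~\eqref{eq:Pi} gives
\[
\Pi=(1-x)^2+(1+\tau)x^2-(1-2j)^2 .
\]
We establish three properties for $z\ge1/3$:
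\begin{enumerate}
\item[(i)] $\Pi$ is positive on $(0,1]$ and changes sign at most once;
\item[(ii)] $\int_{1-t}^{1+t}\Pi\,e^{-zx}dx\ge0$ for $0\le t\le1$;
\item[(iii)] $\int_0^\infty\Pi\,e^{-zx}dx>0$.
\end{enumerate}
These suffice. By (i) and (iii), $\int_0^{1+t}\Pi e^{-zx}dx>0$ for all $t\ge1$. The factor $e^{-a(x-1)^2}$ is a mixture of the indicators of $|x-1|\le t$, with a positive density on $t>0$. Together with (ii), this proves Eq.~\eqref{eq:positive} for $u=1$. If $\Pi$ changes sign at $x_1$, then $\Pi u\ge\Pi\,u(x_1)$ everywhere, and the general case follows. If it does not change sign, there is nothing to prove.

\subsection{Sign changes}

For $0<x\le1$, put $y=(1-x)/x$. Then
\[
\frac{\Pi}{x^2}=y^2+1+\tau-(1+\varphi)^2,\qquad
\varphi=\int_0^y\big[2(1+s)^{-z}-1\big]ds\ge-y .
\]
If $1+\varphi<0$, then $|1+\varphi|<y$ and $\Pi>0$. So we only need upper bounds on $\varphi$, for which we use $2\log(1+s)-s<0.4$.

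For $z\ge1$, the inequality $(1+s)^{-z}\le1/(1+zs)$ gives $\varphi\le0.4\tau$, and $(1+0.4\tau)^2<1+\tau$. Hence $\Pi>0$. If also $y\le2$, then $1+\varphi\ge-1$, so
\begin{equation}
\Pi(x)\ge(1-x)^2\qquad(z\ge1,\ \ 1/3\le x\le1).
\label{eq:left}
\end{equation}
For $z<1$, the inequality $(1+s)^{-z}\le1-z+z/(1+s)$ gives $1+\varphi\le(1-z)y+1.4$. By the Cauchy--Schwarz inequality,
\[
[(1-z)y+1.4]^2\le(y^2+1+\tau)\Big[(1-z)^2+\frac{1.96\,z}{1+z}\Big].
\]
The last bracket is less than $1$ because $1.96<(2-z)(1+z)$. Again $\Pi>0$.

For $x>1$, let $\varrho=[(x-1)^2+(1+\tau)x^2]^{1/2}>1$. Then $\Pi$ has the sign of $\varrho+1-2j$. The ratio $(\varrho+1)/(x-1)$ is strictly decreasing, while $j/(x-1)$ increases by convexity. This proves (i).

\subsection{Symmetric intervals}

The value $j(2)$ increases with $z$ and is below $3/2$ at $z=5/2$. Since $\varrho(2)>2$, we have $\Pi>0$ on $(0,2]$ for $z\le5/2$, and (ii) holds.

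Let $z>5/2$ and $0<t\le1$. We have $\Pi(1+t)\ge-4j(1+t)^2$. With $\alpha=z\log(1+t)$, bounding $e^s-1$ by its chord gives
\[
\frac{j(1+t)}{(1+t)^z}=z\int_0^{\log(1+t)}(e^s-1)e^{-zs}ds
\le t\,\frac{1-(1+\alpha)e^{-\alpha}}\alpha\le0.31\,t .
\]
Indeed, the last fraction is maximal where $e^\alpha=1+\alpha+\alpha^2$. This root exceeds $7/4$, and there the fraction equals $\alpha e^{-\alpha}<0.31$.

We pair the point $1+t$ with $1-p(t)$, where $p(t)=2t/(2+t)\le\min\{t,2/3\}$. By Eq.~\eqref{eq:left} and (i), property (ii) follows if
\[
4j(1+t)^2e^{-zt}\le p^2\,p'\,e^{zp}.
\]
Let $\kappa(t)=(t+p)/2-\log(1+t)$. From $4(1+t)\le(2+t)^2\le4(1+t)^2$ we get $0\le\kappa'\le1/4$, and in particular $\kappa\ge0$. Since $p\sqrt{p'}=t/(1+t/2)^2$, it is enough to show that
\[
0.62\,(1+t/2)^2e^{-5\kappa(t)/2}\le1 .
\]
The logarithmic derivative of the left side is at least $2/3-5/8>0$. At $t=1$, where $\kappa=5/6-\log2$, its value is less than $0.99$. This proves (ii).

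\subsection{The full integral}

Let $x$ have the Gamma density $z^3x^2e^{-zx}/2$. We must show that the mean of
\[
\frac\Pi{x^2}=\frac2x-2+\tau+4L\Big(2-\frac1x\Big)-4L^2
\]
is positive. Put
\[
d=\frac1{z+1},\qquad m=\E\,x^{z-1}=\frac{\Gamma(z+2)}{2z^{z-1}},\qquad l=\E L=\frac{m-1}{z-1}.
\]
From $\E[1/x]=z/2$ and $\E[L/x]=zd\,(l-1/2)$, we obtain
\[
\E[\Pi/x^2]=A+B-4\operatorname{Var}L,\qquad A=z+\tau-2d,\qquad B=4l(1+d-l).
\]
The Poincar\'e inequality for a Gamma law of rate $z$ states that $\operatorname{Var}g\le\E[xg'^2]/z$ \cite{BGL}. Together with Stirling's upper bound, it gives
\[
4\operatorname{Var}L\le2\Gamma(2z)z^{2-2z}\le U(z)\equiv2\sqrt\pi\,z^{3/2}(2/e)^{2z}e^{1/(24z)} .
\]
The function $U$ increases on $[1/3,2]$ and decreases on $[3,\infty)$. On $[2,3]$ it is below $3.09$, because $z^{3/2}(2/e)^{2z}<0.853$ for all $z$. It remains to bound $A+B$ from below.

For $1/3\le z\le1$, we have $L\ge1-1/x$, so $l\ge1/2$. Concavity of $L$ gives $l\le[1-(z/3)^s]/s$, with $s=1-z\le2/3$. This is at most $5/4$, since comparing Taylor series gives
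\[
-\log(1-5s/4)-s\log3+s\log(1-s)\ge0.15\,s-0.22\,s^2\ge0 .
\]
As $d\ge1/2$, we get $B\ge5/4$. Also $A\ge z+(1-z)/(2z)\ge\sqrt2-1/2$.

For $z\ge1$, the second derivative of $\log(m/z)$ is $(\log\Gamma)''(z+2)-1/z<0$. At $z=1$ this function vanishes and has slope $(\log\Gamma)'(3)-1<0$. Thus $m\le z$, i.e., $l\le1$. Moreover $m$ is log-concave, and at $z=1,2,3,4,5$ it equals
\[
1,\qquad 3/2,\qquad 4/3,\qquad 15/16,\qquad 72/125 .
\]
Geometric interpolation of these values, and $m>0$ for $z\ge5$, give the lower bounds on $l$ in Table~\ref{tab}. Since $B$ is concave in $l$, it is bounded below by the smaller of its values at that lower bound and at $l=1$.

The function $A$ increases for $z\ge1$, and $A+4d$ increases for $z\ge3/2$. On $[2,3]$ we use instead
\[
z-1+\frac4{3(z-1)}\ge\frac4{\sqrt3},\qquad \tau-2d\ge-(\sqrt2-1)^2 .
\]
The resulting bounds are collected in Table~\ref{tab}. In every row $A+B>U$, which proves (iii).

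\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Range of $z$ & $l\ge$ & $B\ge$ & $A+B\ge$ & $U\le$\\
\hline
$[1/3,1]$    & $1/2$      & $5/4$      & $2.15$ & $2.01$\\
$[1,5/4]$    & $2/5$      & $8/5$      & $2.60$ & $2.38$\\
$[5/4,3/2]$  & $2/5$      & $8/5$      & $2.76$ & $2.67$\\
$[3/2,7/4]$  & $2/5$      & $4d$       & $2.96$ & $2.88$\\
$[7/4,2]$    & $2/5$      & $4d$       & $3.04$ & $3.01$\\
$[2,3]$      & $1/(3z-3)$ & $4/(3z-3)$ & $3.13$ & $3.09$\\
$[3,7/2]$    & $0.047$    & $0.22$     & $3.05$ & $2.97$\\
$[7/2,4]$    & $-0.025$   & $-0.13$    & $3.21$ & $2.97$\\
$[4,5]$      & $-0.142$   & $-0.77$    & $3.08$ & $2.97$\\
$[5,\infty)$ & $-1/4$     & $-1.42$    & $3.44$ & $2.97$\\
\hline
\end{tabular}
\caption{Bounds used for property (iii). Each holds on the whole interval indicated.}
\label{tab}
\end{table}

\section{Derivation of the inequality for the VIF neuron}
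\label{app:VIF}

We first assume $D_e>0$ and $\mu\ne0$, and approximate the synaptic current. A component with decay rate $z_i$ and intensity $D_i$ is replaced by the sum of $n$ independent stationary telegraph processes. Each takes the values $\pm\sqrt{z_iD_i/n}$ and flips at rate $z_i/2$. The current $I$ is now a centered function of a finite reversible Markov chain, and its covariance is unchanged. We write the generator of the chain as $-K$. The operator $K$ is self-adjoint and nonnegative on the $L^2$ space of the stationary law, and its kernel consists of the constants. By independence, the largest eigenvalue of $\lambda I-K$, where $I$ acts by multiplication, is
\begin{equation}
\sum_i n\Big[\sqrt{z_i^2/4+\lambda^2z_iD_i/n}-z_i/2\Big]\le D_s\lambda^2 .
\label{eq:top}
\end{equation}

Consider pairs $(g_1,g_2)$ of functions of the chain, with $g_1$ centered, and denote their scalar product by a dot. Define
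\[
\mathbf A=\begin{pmatrix}0&\sqrt{K/D_e}\\[2pt] \sqrt{K/D_e}&-(\mu+I)/D_e\end{pmatrix},\qquad
\vec b=\big(0,\,1/\sqrt{D_e}\big).
\]
The operator $\mathbf A$ is self-adjoint. If the first component of $\mathbf A\vec g$ vanishes, then $g_2$ is constant and the second component has mean $-\mu g_2/D_e$. It follows that $\mathbf A$ is invertible and that $\vec b\cdot\mathbf A^{-1}\vec b=-1/\mu$. An eigenvector with eigenvalue $\lambda$ has $g_2\ne0$ and satisfies $[D_e\lambda^2+\lambda(\mu+I)-K]g_2=0$. By Eq.~\eqref{eq:top}, every eigenvalue therefore obeys
\begin{equation}
\lambda(\lambda-\lambda_*)\ge0,\qquad \lambda_*=-\mu/D .
\label{eq:specgap}
\end{equation}

Among the vectors $\vec a=(a,0)$, choose the one minimizing $\vec\xi\cdot\psi(\mathbf A)\vec\xi$, where $\vec\xi=\mathbf A\vec a+\vec b$. The minimum $T_*$ exists because $\psi>0$ and $\mathbf A$ is invertible. At the minimum, the first component of $\mathbf A\psi(\mathbf A)\vec\xi$ vanishes. So does the first component of $\vec\xi$. Now let $\vec g(v)$ solve $\vec g\,'=\mathbf A\vec g+\vec b$ with $\vec g(0)=\vec a$. Then
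\[
\vec g(\vthr)-\vec g(0)=\mathbf A\psi(\mathbf A)\vec\xi+\vthr\vec\xi ,
\]
so that $g_1(\vthr)=g_1(0)$. The function $H(v)=K^{-1/2}a+D_e^{-1/2}\int_0^vg_2$ satisfies $K^{1/2}H=g_1$ and
\[
D_eH''+(\mu+I)H'-KH=1,\qquad H'(0)=0 .
\]
The difference $H(\vthr)-H(0)$ lies in the kernel of $K$, so it equals its mean,
\[
\int_0^{\vthr}\vec b\cdot\vec g\,dv=\vec b\cdot\psi(\mathbf A)\vec\xi=T_* .
\]
By It\^o's formula, the firing rate is $1/T_*$.

The function $\lambda\psi(\lambda)=\int_0^{\vthr}(e^{\lambda v}-1)\,dv$ is increasing. By Eq.~\eqref{eq:specgap}, $\psi(\lambda)\ge\lambda_*\psi(\lambda_*)/\lambda$ on the spectrum of $\mathbf A$. Since $\vec a\cdot\mathbf A\vec a=\vec a\cdot\vec b=0$, we also have $\vec\xi\cdot\mathbf A^{-1}\vec\xi=-1/\mu$. Hence
\[
T_*\ge-\frac{\lambda_*\psi(\lambda_*)}\mu=\frac{\psi(-\mu/D)}D=\frac1\nud .
\]

Finally, we pass to the Gaussian limit. After a reset, the VIF neuron fires as soon as its integrated input has risen by $\vthr$ above its minimum since that reset. This rule always selects the rise that ends first. Consequently, $N(t)$ is the largest number of non-overlapping subintervals of $[0,t]$ over each of which the integrated input rises by at least $\vthr$. Thus $\E N(t)$ is superadditive, and the firing rate equals $\sup_t\E N(t)/t$.

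As $n\to\infty$, the integrated inputs converge in law in $C[0,t]$ to the Gaussian one. Indeed, the finite-dimensional laws converge by the central limit theorem, and the integrated currents are tight because $\E I^2$ is fixed. If $D_e=0$ or $\mu=0$, we also approximate these parameters by nonzero values. We couple the inputs so that they converge uniformly almost surely, and give the approximating neurons a threshold $v'<\vthr$. Their spike counts then satisfy $\liminf_nN_n(t)\ge N(t)$. By Fatou's lemma, $\E N(t)/t$ is at most the rate \eqref{eq:VIF} computed with threshold $v'$. Letting $v'\uparrow\vthr$ and $t\to\infty$ proves Theorem~\ref{thm:VIF}.

\end{document}
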